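# One reporter gene reveals a well-connected nonlinear regulatory network with random delays, in polynomial time at logarithmic depth

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** High-order dynamic Bayesian networks (DBNs) model the time delays of gene regulation. The globally optimal learning algorithms for them require every gene to be measured, and delays enlarge their search space.

**Results:** We show that delays can substitute for measurements. Consider a DBN of bounded in-degree with noisy, possibly nonlinear tables, in which each regulator is an activator or a repressor of non-negligible effect. Suppose that the delays are drawn at random from a wide range, and that only one gene is measured, as a population average, after an input is switched on. If the pathway from input to reporter is robustly connected, this time course determines all its hidden genes and directed edges, and the delay and sign of every feedback loop. If the input acts at once on every gene of the pathway, strong connectivity suffices, apart from the placement of genes with a single outgoing edge. For n genes at depth O(log n), the delay range, the data and the running time are all polynomial in n. The same holds for one passive recording of the reporter and an input of independent fair bits.

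**Conclusions:** Under these conditions, hidden feedback networks can be learned efficiently without assuming linearity, weak coupling or fast mixing.

## Background

Vinh et al. [1], building on Dojer [2], gave an algorithm, GlobalMIT+, that finds the best DBN of order d under the mutual information test score. Their aim was to recover large gene networks whose interactions have different delays. The delays multiply the number of candidate parents by d. A faster variant, GlobalMIT*, therefore keeps only the lag of greatest time-delayed mutual information for each pair of genes. Both variants assume that all genes are measured.

This paper concerns the lags that GlobalMIT* discards. A signal reaches a gene along many routes, each with its own total delay. We ask whether these arrival times determine the network that the signal has crossed, even if none of the intermediate genes is measured.

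Earlier work on hidden variables falls into three groups. The first recovers interactions among the measured variables, in linear systems [3,4] or from Glauber dynamics [5]. The second recovers hidden structure of a restricted form, such as a polytree [6] or a hidden leader in a consensus network [7]. The closest result in this group is that of Salehkaleybar et al. [8]. They extract hidden path lengths from a linear autoregression with an acyclic hidden part, and reconstruct that part when it is a suitable tree.

The third group comes from inverse problems. Gutkin and Smilansky [9] showed that the spectrum of a quantum graph determines it when the edge lengths are rationally independent. The idea of using incommensurate lengths as labels comes from that work, whose setting is linear and undirected, with exact data. Whitney's theorem has been used to identify graphs from unlabeled generic lengths in rigidity theory [10]. Breaking points at sums of delays are also familiar from delay differential equations [11].

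To our knowledge, none of this work recovers a large hidden nonlinear feedback network from one measured gene. We do so in three steps.

1. We prove that well-separated delays prevent activating and repressing routes from cancelling. Each short route therefore leaves a detectable mark on the reporter.
2. We give two algorithms that rebuild the network from the unlabeled times of these marks.
3. We show that integer delays of polynomial size and polynomially much data suffice at logarithmic depth.

## Methods

### Preliminaries

The network is a finite directed multigraph. Its nodes are the genes and an *input* s. No edge enters s, and each gene receives at most one edge from s. Every edge e has an integer lag δ_e. Edges between genes have lags in [d/2, d], where d ≥ 4. Edges from s have arbitrary lags in [0, d].

The input takes values S[t] ∈ {0,1}, and gene v takes values X_v[t] ∈ {0,…,k−1}. Given the past and the input sequence, the genes are updated independently. The distribution of X_v[t] is given by a table whose arguments are X_v[t−1] and, for each edge e into v, the value of its tail at time t−δ_e. The dependence on X_v[t−1] is not counted as an edge. One gene o, the *reporter*, is measured.

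A *route* is a directed walk from s to o. It may repeat edges and pass through o. The *pathway* P consists of all nodes and edges that lie on routes. Genes outside P may act on it as hidden confounders.

We identify a walk w with its vector of edge counts w(e). Its lag is δ(w) = Σ w(e)δ_e, and δ extends linearly to all vectors. A *circulation* is a vector, possibly with negative entries, whose inflow equals its outflow at every node.

We consider two experiments.

* **Step experiment.** The network is stationary with S = 0 before time 0, and S = 1 from time 0 on. We measure the population average m(t) = E X_o[t].
* **Passive experiment.** The S[t] are independent fair bits, as for a measured, unregulated source gene. We record one trajectory of S and X_o, from any initial state.

### Echoes of the input

**Assumption 1. (signed regulation)** There are constants Δ ≥ 2 and η > 0 with the following properties.

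(a) Each gene has at most Δ incoming edges, and every table entry is at least η.

(b) Each edge e has a sign σ_e = ±1. Raising its regulator, with the other arguments fixed, moves the target's distribution weakly up in stochastic order if σ_e = 1, and weakly down if σ_e = −1.

(c) Any two values of a regulator give distributions at total variation distance at least η, for some setting of the other arguments. For a regulator other than s, such a setting exists for either value of the input.

This covers noisy AND, OR and threshold rules. It permits strong feedback and arbitrarily slow mixing. Note that k ≤ 1/η. The sign of a walk is σ(w) = ∏ σ_e^{w(e)}.

Fix a depth parameter D ≥ 1, and put

Λ = (2D+1)d, T = 8Λ, K = 32D+17, γ = η^{(Δ+3)K}.

Let B be the least positive integer such that

k Δ^{K+1} (2/η)^K e^{−ηB/2} ≤ γ/8.  (1)

For fixed η and Δ we have B = O(D). A route of lag at most T has at most K edges. At most Δ^{K+1} walks with at most K edges end at o. The algorithms are given k, η, Δ, D and d, but not the number of genes.

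**Assumption 2. (lag separation)** Let w₁,…,w₄ be walks ending at o, each with at most K edges. If z = w₁+w₂−w₃−w₄ is a nonzero circulation, then |δ(z)| > B.

**Proposition 1.** *If the lags between genes are independent and uniform on the integers in [d/2, d], then Assumption 2 fails with probability at most 2(2B+1)Δ^{4K+4}/d.*

*Proof.* A circulation supported on input edges is zero, by balance at each gene. A nonzero circulation z is therefore nonzero on some edge between genes. Given all other lags, at most 2B+1 values of that edge's lag give |δ(z)| ≤ B, out of at least d/2 possible values. Take a union bound over quadruples of walks. ∎

An *echo* is a number τ ≤ T that is the lag of some route. Under Assumption 2, each echo belongs to exactly one route vector, and distinct echoes are more than B apart.

The next proposition combines sign propagation [12] with a disagreement coupling [13]. Routes that arrive together use the same edges, so they have the same sign, even in a network with negative feedback.

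**Proposition 2.** *Let Assumptions 1 and 2 hold. Fix the states of all genes before time −d, and all input values except S[0]. For 0 ≤ τ ≤ T, let g(τ) be the change in E X_o[τ] when S[0] is changed from 0 to 1.*

*(i) If τ = δ(p) for a route p, then σ(p)g(τ) ≥ 7γ/8.*

*(ii) If there is no echo in [τ−B, τ], then |g(τ)| ≤ γ/8.*

*Proof.* **Coupling.** Unroll the network into nodes (v,t). Besides the regulatory arcs, it has *stay arcs* (v,t−1) → (v,t).

Write each table as kη times the uniform distribution plus 1−kη times a residual table. The residual table is still monotone. At each gene node with t ≥ −d, independently, *reset* the gene to each of its k values with probability η. If there is no reset, apply the quantile function of the residual table to an independent uniform variable. Run both settings of S[0] with the same random choices.

Suppose that the runs differ at a gene node. That node is not reset. Either the runs differ at its stay parent, or monotonicity gives a regulator e whose difference, multiplied by σ_e, has the sign of the difference at the node.

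Trace such parents backwards. A difference at (o,τ) then yields a reset-free path from (s,0) to (o,τ). If this path has no stay arcs, the difference has the sign of the corresponding route.

**Long stays are unlikely.** Let F be the event that some reset-free path from (s,0) to (o,τ) has more than B stay arcs. A path following a route q has j = τ−δ(q) stays. These can be placed in at most binom(j+K, K) ways, and each resulting path is reset-free with probability at most (1−η)^j.

The binomial theorem gives binom(j+K, K) ≤ (2/η)^K (1−η/2)^{−j}. Also 1−η ≤ (1−η/2)². Summing over routes and using (1), we obtain

k Pr(F) ≤ γ/8.

In case (ii), a difference at (o,τ) implies F. This proves (ii).

In case (i), suppose that F does not occur. The traced path follows a route whose lag is within B of δ(p). By Assumption 2 that route has vector p, so the path has no stays. Any difference at (o,τ) therefore has sign σ(p). Hence

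σ(p)g(τ) ≥ Pr(the runs differ at (o,τ)) − k Pr(F).

It remains to show that the runs differ with probability at least γ.

**Forcing a difference.** Let π = (u₀,…,u_h), with h ≤ K, be a path without stays that follows p from (s,0) to (o,τ). Call the other arcs into u₁,…,u_h *side arcs*. We claim that no side arc starts on π, and that no two side arcs start at the same node.

Otherwise, there are two different paths from one node to (o,τ), each consisting of a single arc followed by a final segment of π. They project to walks with at most K edges whose lags differ by at most 1. By Assumption 2, these walks have the same vector, and hence the same lag.

The two paths thus have equally many regulatory arcs and equally many stays. They therefore agree after their first arcs. Those first arcs are either both stays or copies of the same edge, so they coincide. This contradiction proves the claim.

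Now choose pairs of distinct values for u₀,…,u_h in turn, starting with (0,1). Given the pair at u_{j−1}, Assumption 1(c) supplies values for the gene side parents of u_j under which the runs differ at u_j with probability at least η. Some particular pair then occurs with probability at least η/k² ≥ η³.

Each u_j has at most Δ gene side parents, all at times at least −d. They are reset to the required values with probability at least η^Δ. By the claim, all these requirements concern the random choices at distinct nodes. They hold together with probability at least η^{(Δ+3)h} ≥ γ. ∎

**Proposition 3.** *Under Assumptions 1 and 2, all echoes and their signs can be found:*

*(i) in the step experiment, from m(−1),…,m(T), each known to within γ/8;*

*(ii) in the passive experiment, with probability at least 1−β, from a trajectory of length O(Tk²γ⁻² log(T/β)).*

*Proof.* In each case we construct an estimate ĝ(τ) that is within γ/4 of an average of quantities g(τ) from Proposition 2.

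(i) By stationarity, m(τ−1) is the mean at time τ when the switch occurs at time 1. That experiment differs from the actual one only in S[0]. So m(τ)−m(τ−1) is an average of values g(τ), and its measured value serves as ĝ(τ).

(ii) Cut the trajectory into M consecutive blocks of the form [t−d, t+T]. In each block form Z = 2(2S[t]−1)X_o[t+τ]. Conditional on the earlier blocks, the mean of Z is an average of values g(τ). Also |Z| ≤ 2k. Let ĝ(τ) be the average of Z over the blocks. By the Azuma–Hoeffding inequality, M = O(k²γ⁻² log(T/β)) gives the required accuracy for all τ at once.

Now scan τ upwards from 0. Whenever |ĝ(τ)| ≥ γ/2, record τ and the sign of ĝ(τ), and skip the next B values. By induction, every value examined either is an echo or has no echo in [τ−B, τ]. Proposition 2 shows that it is classified correctly. No echo is skipped, because echoes are more than B apart. ∎

### Proposed approach

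We now have a list of integers, with no indication of which edges produced them. Let R⁺ be the set of route vectors of lag at most T, and let R be the subset of lag at most 2Λ. The algorithm represents each vector by its echo. Assumption 2 gives it one test: for members of R⁺,

p₁+p₂ = p₃+p₄ if and only if δ(p₁)+δ(p₂) = δ(p₃)+δ(p₄).  (2)

Such identities arise when two routes meet at a gene and exchange their continuations.

Let P° be P with an added *return edge* from o to s.

**Assumption 3. (robust connectivity)**

(a) For every edge f and gene v of P, the graph P−f has paths from s to v and from v to o, each with at most D edges.

(b) P° has no self-loops and is 3-connected as an undirected graph.

(c) The reporter has an outgoing edge in P.

Part (a) says that signalling survives the loss of any one interaction. The input need act directly on only two genes, and these need not be known.

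For example, take a 3-connected expander of bounded degree on n genes. Replace each link by two opposite edges, and attach s to two genes other than o. Assumption 3 then holds with D = O(log n).

Assumptions 2 and 3 are in force for the rest of this section. For Q ⊆ R, let cl(Q) be the smallest subset of R⁺ that contains Q and obeys the following rule: if it contains p₁ and p₂, and p₁+p₂ = p₃+p₄ in R⁺, then it contains p₃ and p₄. By (2), this closure can be computed from the echoes.

**Proposition 4.** *A route p ∈ R belongs to cl(Q) if and only if every edge of p is used by some member of Q.*

*Proof.* The rule introduces no new edges, which proves necessity.

Conversely, write p = e₁…e_h. For each j, choose q_j = x_j e_j y_j in Q, where x_j and y_j are walks. Put r_j = e₁…e_j y_j. No edge of P enters s, so r₁ = q₁. For j < h,

r_j + q_{j+1} = r_{j+1} + x_{j+1}y_j.

By induction, r_h = p y_h lies in cl(Q).

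It remains to remove y_h, which is a closed walk at o. Put a = x_h e_h. The identity q_h+q_h = a + a y_h y_h places a in cl(Q). The identity r_h+a = p+q_h then places p there. Every route used has lag at most 4Λ. ∎

For an edge f, let A_f = {p ∈ R : p(f) = 0}. By Assumption 3(a), for any edge e ≠ f, some member of R uses e and avoids f. The sets A_f are therefore distinct, and can serve as names for the hidden edges.

Consider a triple q, r, r′ ∈ R with q ∉ cl({r,r′}). Start from Q = {r,r′}. Go once through R, adding each p to Q whenever q ∉ cl(Q ∪ {p}). Call the resulting set the *completion* of the triple.

**Proposition 5.** *The completions are exactly the sets A_f.*

*Proof.* By Proposition 4, a completion Q avoids some edge f of q, so Q ⊆ A_f. Every member of A_f was accepted when it was examined, because the enlarged set still avoided f. Hence Q = A_f.

Conversely, fix an edge f from u to v. Choose the following paths in P−f, each with at most D edges: x from s to u, x′ from s to v, y from v to o, and y′ from u to o. Take

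q = xfy, r = xy′, r′ = x′y.

The only edge of q missed by both r and r′ is f. The completion of this triple is therefore A_f. ∎

Next we recover how often each route uses each edge. Call φ: R⁺ → ℚ *additive* if φ(p₁)+φ(p₂) = φ(p₃)+φ(p₄) whenever p₁+p₂ = p₃+p₄. These are the Freiman homomorphisms of additive combinatorics [14]. We regard each route as a circulation of P° by adding one copy of the return edge.

**Proposition 6.** *The set R generates all integer circulations of P°. The additive functions that vanish on A_f, when restricted to R, are exactly the multiples of p ↦ p(f).*

*Proof.* For each node v of P, fix paths x_v from s to v and y_v from v to o, each with at most D edges. Take x_s and y_o to be empty.

Let p = e₁…e_h be any route. Put r₀ = y_s and r_j = e₁…e_j y_v, where e_j goes from u to v. Then r_h = p, and

r_{j−1} + x_u e_j y_v = r_j + x_u y_u.  (3)

Summing over j expresses p as an integer combination of members of R.

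Since P° is strongly connected, every integer circulation is a difference of two strictly positive ones. By Euler's theorem, each of these is a closed walk, which splits at the return edge into routes. This proves the first statement. The same argument in P°−f shows that A_f generates all integer circulations z with z(f) = 0.

For p ∈ R, all routes in (3) belong to R⁺. An additive φ therefore satisfies

φ(p) = φ(y_s) + Σ_{e: u→v} p(e) [φ(x_u e y_v) − φ(x_u y_u)].

So φ agrees on R with a linear functional on circulations, the constant being the coefficient of the return edge. If φ vanishes on A_f, this functional vanishes whenever z(f) = 0. It is then a multiple of z(f). Conversely, p ↦ p(f) is additive and vanishes on A_f. ∎

We use two classical facts about undirected multigraphs without isolated nodes.

* A graph with the same edge set and the same cycles as a loopless 3-connected graph equals that graph, up to the names of its nodes (Whitney [15]).
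* Given generators of a graph's cycle space over GF(2), a graph with that cycle space can be constructed in polynomial time [16].

**Algorithm 1 (Echo)**

1. Find the echoes and their signs.
2. List the distinct completions, and create one edge f for each.
3. For each f, solve for an additive function that vanishes on A_f but not on all of R. Scale it to be nonnegative on R, with least positive value 1. Take its values as the counts p(f).
4. Add the return edge, reduce the resulting vectors modulo 2, and construct a graph whose cycle space is their span.
5. Orient the edges so that the route vectors are circulations and the head of the return edge has no other incoming edge.

**Theorem 1.** *Under Assumptions 1–3, and given the correct signed echoes in step 1, Echo returns the directed graph P, up to the names of the hidden genes. It also determines the total lag and the sign of every directed cycle of P.*

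*Proof.* Step 2 is correct by Proposition 5. Step 3 is correct by Proposition 6, because the route xfy in the proof of Proposition 5 uses f exactly once.

The vectors obtained generate the integer circulations of P°. Their reductions therefore span its binary cycle space. By Assumption 3(b) and the two facts above, step 4 returns the undirected graph of P°.

Each undirected cycle supports a circulation with entries ±1, unique up to sign. This circulation shows which edges of the cycle point the same way around it. Every edge lies on a cycle with the return edge. So all directions are determined, apart from a reversal of the entire graph.

In the true orientation, the head of the return edge is s, which has no other incoming edge. In the reversed orientation it is o, which has another by Assumption 3(c). Step 5 thus chooses correctly.

Finally, each directed cycle is an integer combination of members of R. Its lag is the same combination of their echoes, and its sign is the corresponding product of their signs. ∎

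### Complexity analysis

**Theorem 2.** *There is a constant C = C(η,Δ) with the following property. Let a network satisfy Assumptions 1 and 3, let 0 < β < 1/2, and let d ≥ C^D/β. Draw the lags between genes independently and uniformly from the integers in [d/2, d]. With probability at least 1−2β, Echo achieves the conclusion of Theorem 1, in time polynomial in d, from either of the following:*

*(i) one step experiment with O(Dd) time points, each averaging the reporter over ⌈C^D log(d/β)⌉ independent cells;*

*(ii) one passive trajectory of length ⌈C^D d log(d/β)⌉.*

*In particular, suppose that P has n genes, D = O(log n) and 1/β is polynomial in n. Then d can be taken polynomial in n, and the data and running time are polynomial as well.*

*Proof.* The numbers K and B are O(D), while 1/γ and Δ^{K+1} are exp(O(D)). For large C, Proposition 1 gives Assumption 2 with probability at least 1−β. Proposition 3 then gives the echoes with probability at least 1−β. In case (i), the accuracy it needs follows from Hoeffding's inequality and a union bound over time points.

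There are at most Δ^{K+1} echoes. Closures, completions, linear systems and graph construction all take time polynomial in this number and in log d. The data size and the number of echoes are both polynomial in d. ∎

### The Echo* algorithm

A change of growth conditions can affect the expression of genes throughout the cell [17]. With an input of this kind, robust connectivity is unnecessary, and individual lags can be recovered.

**Assumption 4. (global input)** Every gene of P has an input edge of lag 0. Every gene of P has a path to o and a path from o, each with at most D edges.

Self-loops, parallel edges and bottlenecks are now all allowed. A *relay* is a gene other than o with exactly one outgoing edge in P.

The *skeleton* of P has the genes that are not relays as its nodes. Each edge leaving such a gene is followed through relays until the next such gene. This gives one skeleton edge, whose lag is the sum of the lags along the way. If there are no relays, the skeleton is the entire gene graph of P.

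Under Assumption 4, routes correspond to walks from genes to o. The empty walk at o gives the echo 0. Let W_v be the set of vectors of walks from v to o with lag at most 3Λ. Let p_v be its member of least lag. This is a simple path of lag at most Dd, and it is unique by Assumption 2.

For q ∈ W_u with δ(q) ≤ Λ, say that q *passes* v if

q − p_v + p ∈ W_u for every p ∈ W_v with δ(p) ≤ 2Λ.

This holds whenever q is a walk to v followed by p_v.

**Proposition 7.** *Under Assumptions 2 and 4, the echoes determine the sets W_v and the relation "passes". If q passes v and v is not a relay, then q uses every edge of p_v.*

*Proof.* A walk c of lag at most 4Λ starts at o exactly when 2δ(c) is an echo. Indeed, a closed walk can be repeated. Conversely, by (2), such an echo makes 2c the vector of a walk. That is impossible if c starts elsewhere, since the net outflow there would be 2.

Two walks p and q of lag at most 3Λ start at the same gene exactly when p+c = q+c′ for some closed walks c and c′ at o of lag at most 4Λ. Such an identity forces equal net outflows at every gene. Conversely, take c = xq and c′ = xp, where x is a path of at most D edges from o to the common start.

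Thus (2) determines the sets W_v, and with them the relation "passes".

Now suppose that q passes v but misses an edge f of p_v. Then v ≠ o. Every p ∈ W_v of lag at most 2Λ must use f, since q−p_v+p is nonnegative.

As v is not a relay, it has an outgoing edge e that is not on p_v. Let w be the head of e, and take p = e p_w. This walk has lag at most Λ and uses f exactly once. Hence q−p_v+p is a walk of lag at most 2Λ that uses e and avoids f. Its final segment starting with e belongs to W_v, has lag at most 2Λ, and avoids f. This is a contradiction. ∎

**Algorithm 2 (Echo\*), applied to each gene u**

Initially only the empty walk is *covered*. While W_u has an uncovered member of lag at most Λ:

1. Let q be the uncovered member of least lag.
2. Among the genes v that are not relays, are passed by q and have p_v ≠ q, choose the one with the largest δ(p_v).
3. Record a connection u → v of lag δ(q)−δ(p_v). Cover the members of W_u that lie in q−p_v+W_v.

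The proof below explains how the relays are recognized.

**Theorem 3.** *Under Assumptions 1, 2 and 4, the signed echoes determine the number of genes in P, the skeleton with all its lags, and the sign of every directed cycle. The bounds of Theorem 2 hold for this reconstruction, with Assumption 4 in place of Assumption 3.*

*Proof.* The number of genes is the number of sets W_v.

Suppose first that the relays are known. We show by induction that each round treats one new edge leaving u, and covers exactly those members of W_u that can be traversed starting with that edge.

For an edge e from u to w, put q_e = e p_w. Its lag is at most Λ. It cannot be traversed starting with another edge: the final segment starting with e would then have smaller lag, contradicting the minimality of p_w. So q_e stays uncovered until e is treated.

The walk q chosen in step 1 starts with an untreated edge e, and δ(q_e) ≤ δ(q). Hence q = q_e.

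Let v be the first gene on p_w that is not a relay. Then q consists of e, a possibly empty chain of relays, and p_v. So v is a candidate in step 2.

By Proposition 7, any other candidate v′ lies on q. If v′ lies on p_w, it comes after v, and δ(p_{v′}) < δ(p_v). Otherwise v′ = u, and q is a simple path containing p_u. Then q = p_u, which step 2 excludes.

Thus v is chosen, and the recorded lag is correct. Every walk to o that starts with e must follow the same chain to v. Step 3 therefore covers exactly the claimed set.

To recognize the relays, process the genes in increasing order of δ(p_u), starting with o. The first round at u ≠ o has q = p_u, and needs only candidates with smaller δ(p_v). These are already classified. The gene u is a relay exactly when the loop stops after this round. Once all genes are classified, run the full loop at each gene that is not a relay.

Give each recorded connection the product of the observed signs of q and p_v. Around a directed cycle, each input-edge sign occurs twice, so the total product is the sign of the cycle.

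All tests take time polynomial in the number of echoes and in log d. The proof of Theorem 2 therefore applies unchanged. ∎

## Results and discussion

### Some condition on the delays is necessary

Consider binary genes with a global input. Give each gene between 1 and Δ−1 gene regulators, and the table

Pr(X_v[t] = 1 | past) = (1 + average of its lagged gene regulators + S[t])/4.  (4)

Assumption 1 holds with η = 1/(4Δ).

Suppose that all lags between genes equal d. Before the switch, every gene has mean 1/3. Afterwards, every gene's mean obeys m(t) = (2+m(t−d))/4, whatever the wiring. The population averages of *all* genes then carry no information about the graph.

With the same tables and separated lags, Theorem 3 recovers the skeleton of any strongly connected wiring from the average of *one* gene.

### Exponential dependence on depth is necessary

Use the tables (4), with arbitrary lags, on the chain o ⇄ v₁ ⇄ … ⇄ v_D. Compare this network with the one that also has a self-loop at v_D. Both satisfy Assumption 4, and their skeletons differ.

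For every gene other than v_D, the largest difference between its two mean time courses is at most a quarter of the largest such difference among its regulators. The reporter's time courses therefore differ by at most 4^{−D}. Any method that achieves Theorem 3 from approximate averages must require accuracy exponential in D.

### Tables without signs

With exact data, monotonicity can be replaced by genericity. Keep the in-degree bound and Assumption 2. Suppose that the tables are positive and do not depend on X_v[t−1].

The stationary law is then unique and rational in the table entries, so m(τ)−m(τ−1) is a rational function of them. For τ ≤ T that is not an echo, this function is zero, because no path joins (s,0) to (o,τ). At an echo it is not identically zero, by the proof of Proposition 2 applied to monotone tables with no stay arcs.

Hence exact averages reveal the echoes for almost all such tables. Under Assumption 3 or 4, the graph and lag conclusions of Theorem 1 or 3 follow. We claim no sample bound in this setting.

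### Limitations

The constants are large and have not been optimized. The lags must be fixed across cells and resolved on a fine time grid. The algorithms are therefore not suited to the few dozen time points analysed in [1], and we report no experiments.

Hidden genes are recovered as unnamed nodes, and their tables are not recovered. The input must also be known. We leave open whether a nonlinear network can be recovered from the stationary fluctuations of the reporter alone.

## Conclusion

For noisy activator–repressor networks of bounded in-degree, separated delays make each short route visible at a single reporter. Additive relations among the arrival times then determine a robustly connected pathway, or the skeleton of any strongly connected pathway driven by a global input. At logarithmic depth, random delays from a polynomial range suffice, with polynomial data and running time. The variation in delays that makes high-order DBNs costly to search can thus also identify genes that were never measured.
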